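# Lipschitzian versus Full Stability of Variational Systems with Piecewise Linear Potentials: Sharp Curl Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nondegenerate composite optimization with a convex piecewise linear outer function, Lipschitzian stability of a local minimizer is equivalent to its full stability. For variational systems the two properties differ, and we ask by how much. We show that, transversally to the lineality space of the critical cone, the failure of full stability is bounded by the curl of the base mapping, whatever the Lipschitz modulus. Under affine independence we find the exact worst case for every given curl. The best constant is $\frac2\pi\ln k+O(1)$, where $k$ counts the weakly active indices. In matrix terms, the classical inequalities for triangular truncation extend to all P-matrices, in one-sided form and with the same constants. For general potentials the constant remains finite. Along three-dimensional cones with a pointed and solid limit, it blows up if and only if the limit is elliptic.

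**Keywords** parametric variational systems · piecewise linear functions · Lipschitz-like property · full stability · P-matrices · triangular truncation

**Mathematics Subject Classification** 49J53 · 90C31 · 90C33 · 15A42

## 1 Introduction

This paper concerns the *parametric variational systems* (PVS)

$$
S(v):=\{x\in\mathbb R^n:\ v\in f(x)+\partial(\theta\circ\Phi)(x)\}\tag{1}
$$

with a *convex piecewise linear* (CPWL) function $\theta$, which were studied by Mordukhovich and Sarabi [1]. For optimization problems, where $f$ is a gradient, they prove that *strong regularity* at a local minimizer amounts to *full stability* together with nondegeneracy. For general $f$ they characterize the *Lipschitz-like property* of $S$. They conclude with the example $\theta=0$, $f(x)=(x_1,-x_2)$, which is Lipschitz-like but not fully stable.

That example is a gradient system. It fails to be fully stable because of negative curvature along the lineality space of the critical cone, which local minimality excludes. There is also a second mechanism. The system $v\in(x_1+4x_2,\,x_2)+N(x;\mathbb R^2_+)$ is Lipschitz-like but not fully stable at the origin, although its critical cone is pointed. The cause here is the *curl* of $f$, by which we mean the skew-symmetric part of $\nabla f$. This suggests the following question.

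*Is the equivalence between Lipschitzian and full stability itself stable? That is, must a Lipschitz-like system with small curl be almost fully stable, and what is the exact estimate?*

The closest earlier results are of three kinds.

- Robinson [2] and Dontchev and Rockafellar [3] characterize Lipschitzian stability over polyhedra by signs of determinants. At zero curl their criterion settles the question through Sylvester's theorem. Recent work on more general composite problems [4–6] also concerns the gradient case.
- The radius theorem [7] allows one to remove a curl that is smaller than the reciprocal of the Lipschitz modulus. For a pointed critical cone this hypothesis already forces full stability, so it gives no information on the systems in question.
- For nilpotent matrices and Volterra operators, the symmetric part is controlled by the skew-symmetric part. This is the theory of triangular truncation due to Matsaev and to Gohberg and Krein [8], with finite-dimensional constants found by Kahan [9], Schönhage [10], and Mathias [11].

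We answer the question affirmatively for every CPWL function under nondegeneracy. Under the affine independence condition used in [1], the answer is exact. Its matrix form says that every $k\times k$ P-matrix $M$, whose skew-symmetric part has eigenvalues $\pm i\omega_j$ with $\omega_1\ge\omega_2\ge\dots\ge0$, satisfies

$$
\lambda_{\min}\Big(\frac{M+M^*}{2}\Big)>-\frac2k\sum_{j\le k/2}\omega_j\cot\frac{(2j-1)\pi}{2k}.\tag{2}
$$

This bound is best possible for every choice of the $\omega_j$. To the best of our knowledge, no bound of this type was previously known for P-matrices.

Section 2 reduces the question to one about matrices and pointed cones. Section 3 proves the curl estimate for arbitrary CPWL functions, and Section 4 gives its exact form under affine independence. Section 5 studies how the constant depends on the cone and shows that no such estimate holds for the second-order cone. Section 6 lists two remaining questions.

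## 2 Basic Definitions and Preliminaries

We use the notation of [12]. Vector norms are Euclidean, and $\|\cdot\|$ is the spectral norm for matrices.

Let $f$ be $\mathcal C^1$-smooth, let $\Phi\colon\mathbb R^n\to\mathbb R^m$ be $\mathcal C^2$-smooth, and let $\bar x\in S(0)$. Put $\bar z:=\Phi(\bar x)$ and $A:=\nabla\Phi(\bar x)$, and let $L$ be the subspace parallel to $\operatorname{aff}\partial\theta(\bar z)$. Throughout the paper we impose the *nondegeneracy condition*

$$
L\cap\ker A^*=\{0\}.\tag{ND}
$$

Then there is a unique $\bar\lambda\in\partial\theta(\bar z)$ with $f(\bar x)+A^*\bar\lambda=0$. Define

$$
H:=\nabla f(\bar x)+\nabla^2\langle\bar\lambda,\Phi\rangle(\bar x),\qquad W:=\tfrac12(H-H^*)=\tfrac12\big(\nabla f(\bar x)-\nabla f(\bar x)^*\big).
$$

With $K_\theta:=N(\bar\lambda;\partial\theta(\bar z))$, the *critical cone*, its span, and its lineality space are

$$
K:=\{u:\ Au\in K_\theta\},\qquad V:=K-K,\qquad E:=K\cap(-K).
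$$

We call $S$ Lipschitz-like if it has the Lipschitz-like (Aubin) property around $(0,\bar x)$. We need the following known results.

**Fact 1** [1, Theorem 4.3]. *The map $S$ is Lipschitz-like if and only if $u=0$ is the only solution of $0\in H^*u+A^*\partial^2\theta(\bar z,\bar\lambda)(Au)$, where $\partial^2\theta$ is the coderivative of $\partial\theta$.*

For a matrix $M$ and a face $F$ of a cone, let $M_F$ be the compression of $M$ to $\operatorname{span}F$, with $\det M_{\{0\}}:=1$. The sign of $\det M_F$ can be computed from the matrix of the form $\langle M\cdot,\cdot\rangle$ in any basis of $\operatorname{span}F$.

**Fact 2** [2,3]. *For a polyhedral convex cone $C\subset\mathbb R^k$ and a $k\times k$ matrix $M$, the following are equivalent:*

**(a)** *$(M+N(\cdot;C))^{-1}$ is Lipschitz-like around $(0,0)$.*

**(b)** *This map is single-valued and Lipschitz continuous on $\mathbb R^k$.*

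**(c)** *The numbers $\det M_F$ have the same nonzero sign for all faces $F$ of $C$.*

We then say that $M$ is *regular on $C$*. If $C$ is pointed, the common sign is positive. The matrices regular on $\mathbb R^k_+$ are thus the *P-matrices*, those whose principal minors are all positive.

Full stability of PVS was introduced by Mordukhovich and Nghia [13]. For (1) it means local strong maximal monotonicity of $S^{-1}$. Under ND, their second-order characterization and the calculus recalled in [1] turn it into

$$
\langle Hu,u\rangle>0\quad\text{for all }0\ne u\in V.\tag{3}
$$

For gradient systems, (3) is the composite strong second-order sufficient condition of [1]. We use full stability only in this form.

Lipschitzian stability does not restrict the sign of the form (3) on $E$, so we factor this subspace out. Assume that $k:=\dim V-\dim E\ge1$, and fix a linear surjection $B\colon V\to\mathbb R^k$ with kernel $E$. The polyhedral cone $C:=B(K)$ is pointed and *solid*, that is, it has nonempty interior.

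**Lemma 2.1 (reduction to pointed cones).** *Let $S$ be Lipschitz-like. Then there is a unique linear map $R\colon\mathbb R^k\to V$ with $BR=I$ and $HRy\perp E$ for all $y$. The reduced Jacobian $M:=R^*HR$ is regular on $C$, and its skew-symmetric part is the reduced curl $\Omega:=R^*WR$. Moreover,*

$$
\langle H(e+Ry),e+Ry\rangle=\langle He,e\rangle-2\langle e,WRy\rangle+\langle My,y\rangle\quad(e\in E,\ y\in\mathbb R^k).\tag{4}
$$

*Conversely, every matrix regular on $C$ is the reduced Jacobian of a Lipschitz-like system with the same $\theta,\Phi,\bar x,\bar\lambda$ and an affine $f$.*

*Proof.* **Step 1:** *$S$ is Lipschitz-like if and only if $H$ is regular on $K$.*

Near the origin, $\theta(\bar z+\cdot)-\theta(\bar z)$ is the support function of $\partial\theta(\bar z)$. Near $\bar\lambda$, this polyhedron agrees with $\bar\lambda+K_\theta^\circ$. Hence $\operatorname{gph}\partial\theta-(\bar z,\bar\lambda)$ agrees with $\operatorname{gph}N(\cdot;K_\theta)$ near the origin.

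Consider (1) at the origin with $f(u)=Hu$, $\Phi(u)=Au$, and the indicator function of $K_\theta$ in place of $\theta$. This system satisfies ND because $\operatorname{span}K_\theta^\circ=L$, and its solution map is $(H+N(\cdot;K))^{-1}$. Fact 1 gives the same criterion for both systems, so the claim follows from Fact 2.

**Step 2:** *Elimination of $E$.*

Since $E$ is a face of $K$, regularity implies $\det H_E\ne0$. Whenever $\det H_E\ne0$, we have $V=E\oplus Y$ with $Y:=\{u\in V:Hu\perp E\}$, and $R$ must be the inverse of $B|_Y$.

The faces of $K$ are the sets $E+R(F)$, where $F$ is a face of $C$. In a basis adapted to $E\oplus R(\operatorname{span}F)$, the matrix of $\langle H\cdot,\cdot\rangle$ is block triangular. Therefore

$$
\operatorname{sign}\det H_{E+R(F)}=\operatorname{sign}\det H_E\cdot\operatorname{sign}\det M_F .
$$

Thus $H$ is regular on $K$ if and only if $\det H_E\neq0$ and $M$ is regular on $C$. Identity (4) follows from $\langle HRy,e\rangle=0$ and $H^*=H-2W$.

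For the converse, let $\Pi_V$ and $\Pi_E$ be the orthogonal projections, and take

$$
H:=(B\Pi_V)^*M(B\Pi_V)+\Pi_E,\qquad f(x):=-A^*\bar\lambda+\big(H-\nabla^2\langle\bar\lambda,\Phi\rangle(\bar x)\big)(x-\bar x).
$$

Then $H_E=I$, $Y=V\cap E^\perp$, and $R^*HR=M$. ∎

We measure the failure of full stability by the *defect*

$$
\Delta(M):=\max_{\|y\|=1}\big(-\langle My,y\rangle\big).
$$

If $E=\{0\}$, then (3) says precisely that $\Delta(M)<0$.

For a skew-symmetric $r\times r$ matrix $\Omega$, write its singular values as $\omega_1,\omega_1,\omega_2,\omega_2,\dots$ in nonincreasing order, padded with zeros. Set

$$
\Gamma(\Omega):=\frac2r\sum_{j\le r/2}\omega_j\cot\frac{(2j-1)\pi}{2r},\qquad \|\Omega\|_\omega:=\frac4\pi\sum_{j\ge1}\frac{\omega_j}{2j-1}.
$$

The second quantity is a form of Matsaev's norm. Since $\cot t\le1/t$ on $(0,\pi/2]$, we have $\Gamma(\Omega)\le\|\Omega\|_\omega$. Also, $\|\Omega\|_\omega\le\big(\frac2\pi\ln\operatorname{rank}\Omega+O(1)\big)\|\Omega\|$ for $\Omega\ne0$.

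## 3 Curl Estimates for Arbitrary CPWL Potentials

The idea is to add to $\langle My,y\rangle$ a function depending only on $\Omega$, chosen so that regularity of $M$ always provides a descent direction for the sum. For a skew-symmetric $r\times r$ matrix $\Omega$ and a linear order $\pi$ on $\{1,\dots,r\}$, define

$$
\psi_\pi(\xi):=2\sum_{i\prec_\pi j}\Omega_{ij}\xi_i\xi_j,\qquad \Psi_\Omega(\xi):=\max_\pi\psi_\pi(\xi).
$$

Reversing $\pi$ changes the sign of $\psi_\pi$, so $\Psi_\Omega\ge0$.

**Lemma 3.1 (descent property).** *For all $\xi\in\mathbb R^r$, all indices $i$, and all $s\in[0,1]$,*

$$
\Psi_\Omega(\xi-s\xi_ie_i)\le\Psi_\Omega(\xi)-2s\,\xi_i(\Omega\xi)_i,\tag{5}
$$

*where $e_i$ is the $i$th coordinate vector. Consequently, if $0\le\zeta\le\xi$ componentwise, then*

$$
\Psi_\Omega(\xi-t\zeta)\le\Psi_\Omega(\xi)-2t\langle\Omega\xi,\zeta\rangle+O(t^2)\quad\text{as }t\downarrow0.\tag{6}
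$$

*Proof.* Given $\pi$, let $\pi'$ be obtained by moving $i$ to the first place. Then

$$
\psi_{\pi'}(\xi)=\psi_\pi(\xi-\xi_ie_i)+2\xi_i(\Omega\xi)_i .
$$

Since $\psi_\pi$ is affine in its $i$th variable,

$$
\psi_\pi(\xi-s\xi_ie_i)=(1-s)\psi_\pi(\xi)+s\,\psi_{\pi'}(\xi)-2s\,\xi_i(\Omega\xi)_i .
$$

Maximizing over $\pi$ gives (5).

To get (6), apply (5) successively for $i=1,\dots,r$ with $s\xi_i=t\zeta_i$. Each intermediate vector differs from $\xi$ by $O(t)$. ∎

The next lemma belongs to the classical theory of triangular truncation [8,10,11], and we claim no novelty for it or its method. We prove it in the form needed here.

**Lemma 3.2 (spectral bound).** *We have $\Psi_\Omega(\xi)\le\Gamma(\Omega)\|\xi\|^2$. For any prescribed $\omega_1\ge\dots\ge\omega_{\lfloor r/2\rfloor}\ge0$, equality holds for some $\Omega$ and some unit vector $\xi$.*

*Proof.* It suffices to treat the natural order and $\|\xi\|=1$. Let $U_{ab}:=\operatorname{sign}(b-a)$, $D:=\operatorname{diag}\xi$, and $p_a:=\xi_a^2$. The matrix $Z:=DUD$ is skew-symmetric, and $\psi_\pi(\xi)=\operatorname{tr}(Z^*\Omega)$.

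Suppose that $Zz=i\mu z$ with $\mu>0$ and $z\ne0$. Then $w:=Dz$ determines $z$ and satisfies $p_a(Uw)_a=i\mu w_a$. For $0\le a\le r$ put $t_a:=\sum_{b>a}w_b-\sum_{b\le a}w_b$. Then

$$
t_r=-t_0,\qquad 2w_a=t_{a-1}-t_a,\qquad 2(Uw)_a=t_{a-1}+t_a,
$$

and the eigenvalue equation becomes

$$
t_a=t_{a-1}\,\frac{\mu+ip_a}{\mu-ip_a}.
$$

Hence $t_0$ determines $z$, so the eigenvalue is simple. Moreover, $t_r=-t_0\ne0$ shows that $\sum_a\arctan(p_a/\mu)$ is a positive odd multiple of $\pi/2$.

This sum strictly decreases in $\mu$. By concavity of $\arctan$, the $j$th largest such $\mu$ therefore satisfies

$$
\frac{(2j-1)\pi}2\le\sum_a\arctan\frac{p_a}{\mu_j}\le r\arctan\frac1{r\mu_j}.
$$

Thus $\mu_j\le\frac1r\cot\frac{(2j-1)\pi}{2r}$. Von Neumann's trace inequality gives $\operatorname{tr}(Z^*\Omega)\le2\sum_j\mu_j\omega_j\le\Gamma(\Omega)$.

If all $\xi_a=r^{-1/2}$, the same recurrence produces an eigenvector for each $\mu=\frac1r\cot\frac{(2j-1)\pi}{2r}$ with $j\le r/2$. Replacing $\mu_j$ by $\omega_j$ in the real canonical form of $Z$ then gives a matrix $\Omega$ for which equality holds. ∎

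To obtain descent directions, write $C=\{y:\langle b_i,y\rangle\ge0,\ i=1,\dots,N\}$. The $b_i$ span $\mathbb R^k$ because $C$ is pointed. A vector $d\ne0$ is a *circuit* if the $b_i$ orthogonal to $d$ span a subspace of dimension $k-1$. The circuits lie on finitely many lines. The proof below uses the standard conformal decomposition into circuits.

**Lemma 3.3 (exchange property).** *Let $M$ be regular on $C$, and let $y,y'\in C$ be distinct. Then there is a circuit $d$ with*

$$
y+d\in C,\qquad y'-d\in C,\qquad\langle M(y-y'),d\rangle<0 .
$$

*Proof.* By Fact 2(b), the sets $My+N(y;C)$ and $My'+N(y';C)$ are disjoint. Hence $-M(y-y')$ does not belong to $N(y;C)-N(y';C)$, which is the polar of $\mathcal D:=T(y;C)\cap(-T(y';C))$. So some $d_0\in\mathcal D$ satisfies $\langle M(y-y'),d_0\rangle<0$.

Choose $\varepsilon_i=\pm1$ with $\varepsilon_i\langle b_i,d_0\rangle\ge0$. The cone $\{d\in\mathcal D:\varepsilon_i\langle b_i,d\rangle\ge0\text{ for all }i\}$ is pointed and is defined by sign conditions on the $\langle b_i,d\rangle$. It is therefore generated by circuits. One of these satisfies the strict inequality, and a small positive multiple of it has all the required properties. ∎

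We can now prove the general estimate.

**Theorem 3.1 (the curl bounds the defect).** *For every pointed and solid polyhedral cone $C$ there is a finite constant $c(C)$ such that every Lipschitz-like system (1) with $B(K)=C$ satisfies*

$$
\Delta(M)<c(C)\,\|\Omega\|_\omega .\tag{7}
$$

*Equivalently, (7) holds for every matrix $M$ regular on $C$ with skew-symmetric part $\Omega$. For a product $C_1\times\dots\times C_s$, the estimate holds with the constant $\max_jc(C_j)$.*

*Proof.* **Step 1:** *Choice of the constant.*

Choose $\ell$ that is strictly positive on $C\setminus\{0\}$ and orthogonal to no circuit. Let the rows of a matrix $Q$ form a basis of vectors sufficiently close to $\ell$. After rescaling $Q$, we have

$$
\|Q^{-1}\|=1,\qquad Q(C)\subset\mathbb R^k_+,\qquad Qd\ge0\ \text{ or }\ Qd\le0\ \text{ for each circuit }d.\tag{8}
$$

Define

$$
c(C):=2\sup_{\|u\|=1}\ \min\big\{\|Qy\|^2+\|Qy'\|^2:\ y,y'\in C,\ y-y'=u\big\}.
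$$

This number is finite because $C$ is solid.

Each circuit of a product cone is a circuit of one factor, extended by zeros. Hence the block diagonal matrix built from the factors satisfies (8), and it yields the constant $\max_jc(C_j)$.

**Step 2:** *Descent.*

Define $\Lambda\colon\mathbb R^{2k}\to\mathbb R^k$ by $\Lambda(\eta,\eta'):=Q^{-1}(\eta-\eta')$, and put $\widehat\Omega:=\Lambda^*\Omega\Lambda$. On $C\times C$ consider

$$
G(y,y'):=\langle M(y-y'),y-y'\rangle+\Psi_{\widehat\Omega}(Qy,Qy').
$$

Let $u:=y-y'\ne0$ and $\xi:=(Qy,Qy')$, and take $d$ from Lemma 3.3. For $t\in[0,1]$, move the pair to $(y+td,y')$ if $Qd\le0$, and to $(y,y'-td)$ if $Qd\ge0$.

In both cases the pair stays in $C\times C$ and $u$ becomes $u+td$. Also, $\xi$ becomes $\xi-t\zeta$, where $0\le\zeta\le\xi$ and $\Lambda\zeta=-d$.

The first term of $G$ changes by $2t\langle Mu,d\rangle-2t\langle\Omega u,d\rangle+O(t^2)$. Since $\langle\widehat\Omega\xi,\zeta\rangle=-\langle\Omega u,d\rangle$, estimate (6) bounds the change of the second term from above by $2t\langle\Omega u,d\rangle+O(t^2)$. The change of $G$ is therefore at most

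$$
2t\langle Mu,d\rangle+O(t^2),
$$

which is negative for small $t>0$.

**Step 3:** *Positivity.*

Fix distinct $y,y'\in C$ and minimize $G$ over the compact set

$$
\{(z,z')\in C\times C:\ Qz\le Qy,\ Qz'\le Qy'\}.
$$

The moves of Step 2 preserve this set, so every minimizer has $z=z'$. There $G\ge0$. Since $(y,y')$ is not a minimizer, $G(y,y')>0$.

We have $\|\Lambda\|^2=2$, and hence $\omega_j(\widehat\Omega)\le2\omega_j(\Omega)$ for all $j$. Lemma 3.2 now gives

$$
-\langle M(y-y'),y-y'\rangle<2\|\Omega\|_\omega\big(\|Qy\|^2+\|Qy'\|^2\big).
$$

Apply this to an optimal decomposition of a unit vector attaining $\Delta(M)$ to get (7). ∎

The constant can be made to depend on $\theta$ alone. Take $B=\Pi_LA|_V$, written in orthonormal coordinates of its range. By ND, $\Pi_LA$ maps onto $L$, and $L^\perp$ is the lineality space of $K_\theta$. Thus $C$ is isometric to $K_\theta\cap L$, and a given $\theta$ has only finitely many such cones. By the last assertion of the theorem, one constant serves all separable sums $\sum_j\theta_j(z_j)$ whose summands come from a fixed finite family, however many summands there are.

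**Corollary 3.1 (almost full stability).** *Let $S$ be Lipschitz-like.*

**(i)** *If $E=\{0\}$ and $B$ is chosen to be an isometry, then the system with base $f(x)+\tau(x-\bar x)$ is fully stable at $\bar x$ for every $\tau\ge c(C)\|W\|_\omega$.*

**(ii)** *If $\langle He,e\rangle\ge\sigma\|e\|^2$ on $E$ with $\sigma>0$, then*

$$
\langle Hu,u\rangle>-\Big(c(C)\|\Omega\|_\omega+\frac{\|WR\|^2}{\sigma}\Big)\|Bu\|^2\quad\text{for all }0\ne u\in V.
$$

*Proof.* In (i), $R$ is an isometry, so $\|\Omega\|_\omega\le\|W\|_\omega$. Then (7) gives (3) for $H+\tau I$.

Assertion (ii) is clear for $u\in E$. Otherwise write $u=e+Ry$ with $y=Bu\ne0$, and combine (4) and (7) with

$$
\sigma\|e\|^2-2\|WR\|\,\|e\|\,\|y\|\ge-\|WR\|^2\|y\|^2/\sigma .\qquad∎
$$

Note that $R$ depends on $H$ when $E\ne\{0\}$. For $W=0$, assertion (ii) recovers the known passage from Lipschitzian to full stability at a local minimizer. Indeed, $H_E$ is then positive semidefinite and nonsingular.

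## 4 Exact Bounds under Affine Independence

Write $\partial\theta(\bar z)=\operatorname{conv}\{a_i:i\in I_1\}+\operatorname{cone}\{d_t:t\in I_2\}$ through the active pieces and active constraints of $\theta$. The *affine independence constraint qualification* (AICQ) used in [1] requires the vectors $(a_i,1)$ and $(d_t,0)$ to be linearly independent. Under AICQ, $\bar\lambda$ has a unique representation in this sum. Call an index *weakly active* if its coefficient is zero, and fix $j\in I_1$ with a positive coefficient.

A vector $u$ belongs to $K$ if and only if the slacks

$$
\langle a_j-a_i,Au\rangle\quad(i\in I_1\setminus\{j\}),\qquad-\langle d_t,Au\rangle\quad(t\in I_2)
$$

are nonnegative for the weakly active indices and vanish for the others. By AICQ and ND these linear forms are independent. In this section $Bu$ is the vector of weakly active slacks. Then $k$ is the number of weakly active indices and $C=\mathbb R^k_+$. By Lemma 2.1, the reduced Jacobians of Lipschitz-like systems are exactly the P-matrices.

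**Theorem 4.1 (exact gap between Lipschitzian and full stability).** *Let AICQ hold, and fix $\theta,\Phi,\bar x,\bar\lambda$.*

**(i)** *For every skew-symmetric $k\times k$ matrix $\Omega$ and every $y\ne0$,*

$$
\inf\langle My,y\rangle=-\Psi_\Omega(y),
$$

*where the infimum is over all Lipschitz-like systems (1) with reduced curl $\Omega$. The infimum is not attained.*

**(ii)** *Every Lipschitz-like system satisfies*

$$
\Delta(M)<\Gamma(\Omega)\le\gamma_k\|\Omega\|,\qquad\gamma_k:=\frac2k\sum_{j\le k/2}\cot\frac{(2j-1)\pi}{2k}=\frac2\pi\ln k+O(1).
$$

*For any prescribed singular values of $\Omega$, the supremum of $\Delta(M)$ equals $\Gamma(\Omega)$. In particular, $\gamma_k$ is the best constant for $k\ge2$.*

*Proof.* Let $M$ be a P-matrix with skew-symmetric part $\Omega$, and put $G(z):=\langle Mz,z\rangle+\Psi_\Omega(z)$. By (5),

$$
G(z-sz_ie_i)\le G(z)-2s\,z_i(Mz)_i+s^2M_{ii}z_i^2\quad\text{for }s\in[0,1].
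$$

By the theorem of Fiedler and Pták [14], each $z\ne0$ has an index $i$ with $z_i(Mz)_i>0$. Hence the origin is the only minimizer of $G$ on the coordinate box with opposite corners $0$ and $y$. This gives $\langle My,y\rangle>-\Psi_\Omega(y)$.

For the opposite bound, choose $\pi$ with $\psi_\pi(y)=\Psi_\Omega(y)$. For $\varepsilon>0$ set

$$
M_{ii}:=\varepsilon,\qquad M_{ij}:=0\ \text{ if }i\prec_\pi j,\qquad M_{ij}:=2\Omega_{ij}\ \text{ if }j\prec_\pi i .
$$

After a permutation of the indices this matrix is triangular with positive diagonal, so it is a P-matrix. Its skew-symmetric part is $\Omega$, and $\langle My,y\rangle=\varepsilon\|y\|^2-\Psi_\Omega(y)$. This proves (i).

Assertion (ii) follows from (i) and both parts of Lemma 3.2. The asymptotic formula holds because $\cot t-1/t$ is bounded on $(0,\pi/2]$. ∎

This proves (2). Under AICQ it also allows $c(C)\|\Omega\|_\omega$ to be replaced by $\Gamma(\Omega)$ in Corollary 3.1(ii). The classical inequality for real strictly triangular matrices $M$ is the special case obtained by applying (2) to $\varepsilon I\pm M$ and letting $\varepsilon\downarrow0$. Theorem 4.1(i) shows that no P-matrix is worse than the triangular ones, for any curl and in any direction.

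Recognizing P-matrices is co-NP-complete [15], so the criterion of Fact 1 is hard to check even under AICQ. The next consequence, a converse to Bendixson's inequality, locates the P-matrix threshold by eigenvalue computations with an error of at most $\Gamma(\Omega)$.

**Corollary 4.1 (real eigenvalues of principal submatrices).** *Let $M$ be any real square matrix with symmetric part $\Sigma$ and skew-symmetric part $\Omega$. Let $m(M)$ be the least real eigenvalue among all principal submatrices of $M$. Then*

$$
\lambda_{\min}(\Sigma)\le m(M)\le\lambda_{\min}(\Sigma)+\Gamma(\Omega).
$$

*Proof.* A real eigenvector of a principal submatrix, extended by zeros, gives the first inequality. For $t<m(M)$, all principal minors of $M-tI$ are positive, since they are positive near $t=-\infty$ and have no zeros below $m(M)$. Hence (2) gives $\lambda_{\min}(\Sigma)-t>-\Gamma(\Omega)$. ∎

## 5 Dependence on the Cone and the Role of Polyhedrality

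For a pointed and solid polyhedral cone $C\subset\mathbb R^3$, let $\gamma(C)$ be the supremum of $\Delta(M)/\|\Omega\|$ over all matrices $M$ regular on $C$ with skew-symmetric part $\Omega\ne0$. It is finite by Theorem 3.1, and $\gamma(\mathbb R^3_+)=2/\sqrt3$ by Theorem 4.1. Every such $C$ occurs in (1), with $\Phi$ the identity and $\theta$ the indicator function of $C$. The following example shows that without AICQ the dimension does not bound the constant.

**Example 5.1 (cones over regular polygons).** For $N\ge3$ let $\varphi:=2\pi/N$, and let $P_N$ be the cone generated by the vectors $r_j:=(\cos j\varphi,\sin j\varphi,1)$. For $\rho>0$ and $a>1$ consider

$$
M=\begin{pmatrix}-1&-\rho&0\\ \rho&-1&0\\0&0&a\end{pmatrix},\qquad\Delta(M)=1,\quad\|\Omega\|=\rho .\tag{9}
$$

Here $\langle Mr_j,r_j\rangle=a-1>0$ and $\det M>0$. In the basis $r_j,r_{j+1}$ of a facet, the determinant of $\langle M\cdot,\cdot\rangle$ is

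$$
(a-1)^2-(a-\cos\varphi)^2+\rho^2\sin^2\varphi=2(1-\cos\varphi)\Big[(1+\rho^2)\cos^2\frac\pi N-a\Big].
$$

If $\rho>\tan(\pi/N)$, this is positive for some $a>1$. Hence $\gamma(P_N)\ge\cot(\pi/N)$.

This growth is caused by the limiting shape of the cones, and a large number of facets alone does not produce it. Call a cone *elliptic* if it is the image of the second-order cone $\mathcal L:=\{y:y_3\ge(y_1^2+y_2^2)^{1/2}\}$ under an invertible linear map.

**Theorem 5.1 (blow-up characterizes elliptic cones).** *Let pointed and solid polyhedral cones $C_\nu\subset\mathbb R^3$ converge in the Painlevé–Kuratowski sense to a pointed and solid cone $C$. If $C$ is elliptic, then $\gamma(C_\nu)\to\infty$. Otherwise $\sup_\nu\gamma(C_\nu)<\infty$.*

*Proof.* **Step 1:** *Limits of extreme rays.*

Every compact subset of $\operatorname{int}C$ lies in $\operatorname{int}C_\nu$ for large $\nu$. Hence all cluster points of unit extreme directions of $C_\nu$ lie on the boundary of $C$.

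Moreover, every unit extreme direction $r$ of $C$ is such a cluster point. Indeed, by Carathéodory's theorem $r=\lim(y^1_\nu+y^2_\nu+y^3_\nu)$ with each $y^i_\nu$ on an extreme ray of $C_\nu$. The summands are bounded because $C$ is pointed. Their limits along a subsequence are nonnegative multiples of $r$, and at least one is nonzero.

The polar cones converge as well [12, Corollary 11.35]. So the same two statements relate the unit outer facet normals of $C_\nu$ to the pointed and solid cone $C^\circ$.

**Step 2:** *Elliptic limits force blow-up.*

An invertible linear change of variables, acting on matrices by congruence, preserves regularity. It changes positive defects and norms of curls by bounded factors. We may therefore assume that $C=\mathcal L$.

Take $M$ from (9) with $1<a<1+\rho^2$. Then $\det M>0$, and $\langle Mr,r\rangle>0$ for all nonzero boundary points $r$ of $\mathcal L$. Each tangent plane of $\mathcal L$ has a basis $(\cos t,\sin t,1)$, $(-\sin t,\cos t,0)$, in which the determinant of $\langle M\cdot,\cdot\rangle$ is $1+\rho^2-a>0$.

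By Step 1 and compactness, there is $\varepsilon>0$ with

$$
\det M_F\ge\varepsilon\quad\text{for all faces }F\text{ of }C_\nu\text{ and all large }\nu.\tag{10}
$$

Thus $\liminf\gamma(C_\nu)\ge1/\rho$ for every $\rho>0$.

**Step 3:** *Blow-up yields two quadratic inequalities.*

Suppose that $\gamma(C_\nu)$ is unbounded. Along a subsequence there are matrices $M_\nu=\Sigma_\nu+\Omega_\nu$ regular on $C_\nu$, with $\Sigma_\nu$ symmetric, $\Delta(M_\nu)=1$, and $\rho_\nu:=\|\Omega_\nu\|\to0$. After orthogonal changes of variables, which converge along a further subsequence, we may assume that

$$
\Sigma_\nu=\operatorname{diag}(-1,\alpha_\nu,\beta_\nu),\qquad-1\le\alpha_\nu\le\beta_\nu,
$$

and that $\alpha_\nu\to\alpha$ and $\beta_\nu\to\beta$ in the extended real line.

Write $\Omega_\nu y=w_\nu\times y$, so that $\|w_\nu\|=\rho_\nu$. Then $\det M_\nu=\det\Sigma_\nu+\langle\Sigma_\nu w_\nu,w_\nu\rangle$. The compression of $M_\nu$ to a plane with unit normal $b$ has determinant $\langle(\operatorname{adj}\Sigma_\nu)b,b\rangle+\langle w_\nu,b\rangle^2$. Hence, for all unit extreme directions $r$ and unit facet normals $b$ of $C_\nu$, regularity gives

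$$
-r_1^2+\alpha_\nu r_2^2+\beta_\nu r_3^2>0,\tag{11}
$$

$$
\alpha_\nu\beta_\nu b_1^2-\beta_\nu b_2^2-\alpha_\nu b_3^2>-\rho_\nu^2,\tag{12}
$$

$$
\beta_\nu(\rho_\nu^2-\alpha_\nu)>0.\tag{13}
$$

By (11) we have $r_1^2<\beta_\nu$, and in particular $\beta_\nu>0$. If $\beta=0$, Step 1 puts all extreme rays of $C$ in the plane $r_1=0$, although $C$ is solid. So $\beta>0$, and (13) gives $\alpha\le0$.

Divide (12) by $\beta_\nu$ and pass to the limit. Every extreme direction $b$ of $C^\circ$ then satisfies

$$
\alpha b_1^2-b_2^2-(\alpha/\beta)b_3^2\ge0 .
$$

If $\alpha=0$ or $\beta=\infty$, this forces $b_2=0$ for all such $b$, although $C^\circ$ is solid. Thus $\alpha<0<\beta<\infty$.

Now replace $C$ by its image under $\operatorname{diag}(1,\sqrt{-\alpha},\sqrt\beta)$. All extreme directions $r$ of $C$ and $b$ of $C^\circ$ then satisfy

$$
r_1^2+r_2^2\le r_3^2,\qquad b_1^2+b_2^2\le b_3^2.\tag{14}
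$$

**Step 4:** *The inequalities (14) force $C=\pm\mathcal L$.*

Each nonzero boundary point $y$ of $C$ is orthogonal to some extreme direction $b$ of $C^\circ$. The face $C\cap b^\perp$ is generated by extreme directions $r$ of $C$. For each of them,

$$
0<|r_3b_3|=|r_1b_1+r_2b_2|\le(r_1^2+r_2^2)^{1/2}(b_1^2+b_2^2)^{1/2}\le|r_3b_3|.
$$

Equality throughout shows that $b_1^2+b_2^2=b_3^2$ and that $r$ is proportional to $(b_1,b_2,-b_3)$. Hence $y_1^2+y_2^2=y_3^2$.

The set $\operatorname{bd}C\setminus\{0\}$ is connected, so it lies in $\operatorname{bd}\mathcal L$ or in $-\operatorname{bd}\mathcal L$, say the former. Then $C\subset\mathcal L$. The connected set $\operatorname{int}\mathcal L$ meets $\operatorname{int}C$ and misses $\operatorname{bd}C$, so $C=\mathcal L$. ∎

Passing to the limit shows that Theorem 3.1 does not extend to nonpolyhedral potentials, even with a weaker modulus of continuity.

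**Corollary 5.1 (failure for the second-order cone).** *For every $\rho>0$ there is a matrix $M$ with $\Delta(M)=1$ and $\|\Omega\|=\rho$ such that $(M+N(\cdot;\mathcal L))^{-1}$ is single-valued and Lipschitz continuous on $\mathbb R^3$.*

*Proof.* Take $M$ from (9) with $1<a<1+\rho^2$, and apply (10) to the cones $P_N\to\mathcal L$. For large $N$ the map $s_N:=(M+N(\cdot;P_N))^{-1}$ is single-valued and continuous. It is a selection of the linear maps $M_F^{-1}\Pi_{\operatorname{span}F}$, where $F$ ranges over the faces of $P_N$. By (10), the maps $s_N$ have a common Lipschitz constant, and $s_N(0)=0$.

Thus a subsequence converges locally uniformly to a Lipschitz continuous map $s$. By Attouch's theorem [12, Theorem 12.35], the graphs of $s_N$ converge to the graph of $(M+N(\cdot;\mathcal L))^{-1}$. Hence this map equals $s$. ∎

## 6 Conclusions

For nondegenerate systems with CPWL potentials, a Lipschitz-like solution map can fail to be fully stable for only two reasons. One is nonpositive curvature along the lineality space of the critical cone, as in the example of [1]. The other is the curl, whose effect is bounded by Theorem 3.1 and determined exactly under AICQ by Theorem 4.1.

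Two questions remain open. The first is to describe the limiting cones at which the best constant blows up in dimensions above three. The second is whether all negative eigenvalues can be controlled together. For instance, is the Frobenius distance from a P-matrix to the monotone matrices bounded by an absolute constant times the Frobenius norm of its skew-symmetric part?
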